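# On the Speed Limit for Learning a Frequency with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks learn high frequencies slowly. We determine how far this slowness is forced when all layers are trained. We study gradient flow on the population square loss for ReLU networks with $L$ hidden layers, any width, and initial parameters of bounded Euclidean norm. The inputs have uniformly distributed angular coordinates, as on a circle or torus. If the target is a sinusoid of frequency $k$ plus any function of norm at most $\eta\le1$, we show that learning half of the sinusoid takes time of order at least

$$k^2\big/(1+\eta k)^{2(L-1)/(L+1)}.$$

For every $L\ge2$ and every $\eta$, we construct targets and initializations on a torus of dimension $O(\log\log k)$ that attain this bound up to logarithmic factors. A frequency presented alone thus needs time of order $k^2$ at every fixed depth. Adding *lower* frequencies to the target can reduce the exponent to $4/(L+1)$, and no further.

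## 1 Introduction

Rahaman et al. (2019) observed that ReLU networks fit a superposition of sinusoids from the lowest frequency upwards, while the norms of their weights increase. They called this the *spectral bias* and offered two explanations. First, high frequencies need large weights, which take time to grow. Second, the residual at frequency $k$ changes at rate $O(1/k)$ or less. The constant in that rate depends on the current parameters, so neither explanation bounds the time needed to learn frequency $k$.

Later work found this time in the kernel regime. On the circle it is of order $k^2$, depth does not change the exponent, and different frequencies do not interact (Basri et al., 2019; Bietti & Bach, 2021). The weights barely move in that regime, so the first explanation plays no part.

Here we let the weights grow and find the best possible lower bound. The two explanations turn out to govern different targets. A small gradient delays a pure sinusoid until time $k^2$. In a superposition, the weights grown to fit one frequency can amplify the gradient of the next, until the growth of the norm is the only remaining obstacle.

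### Contributions

1. We prove a lower bound on the gradient flow time needed to learn frequency $k$, for any width and any initialization of bounded norm (Section 2).
2. We match it up to logarithmic factors, using sums of sinusoids on a torus and an explicit initialization (Section 3).
3. We approach the exponent $4/(L+1)$ on the two-dimensional torus, with a step function in place of the lower sinusoids. We also approach it on spheres of large enough dimension, with a very wide random first layer, for learning a $c/\log k$ fraction of the sinusoid. Both examples use structured upper layers with large biases (Section 4).

## 2 Fourier Analysis of the Training Trajectory

### 2.1 Preliminaries

A ReLU network is a scalar function

$$f=T^{(L+1)}\circ\sigma\circ T^{(L)}\circ\cdots\circ\sigma\circ T^{(1)},\qquad T^{(l)}(h)=W^{(l)}h+b^{(l)},$$

where $\sigma=\max(0,\cdot)$ acts coordinatewise. Throughout,

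$$p=\frac{L+1}2,\qquad q=1-\frac1p=\frac{L-1}{L+1}.$$

The input $x\in\mathbb R^{2m}$ consists of $m$ planar blocks $x_j=\rho_j(\cos z_j,\sin z_j)$. The angles are independent and uniform, and independent of the radii $\rho_j\le1$. Examples are the $m$-torus, where all $\rho_j=1$, and the uniform distribution on $S^{2m-1}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and set $\tilde f(k)=\mathbb E[f(x)e^{-ikz_m}]$.

The target and the residual are

$$\lambda(x)=\cos(kz_m)+\psi(x),\qquad r=\lambda-f.$$

All weights and biases follow gradient flow on $\frac12\|r\|^2$. That is, $\theta(t)$ is absolutely continuous and $\dot\theta=\mathbb E[r\,\nabla_\theta f]$ for almost every $t$. The gradient is computed by backpropagation, with any choice of $\sigma'(0)\in[0,1]$. The sinusoid has coefficient $1/2$, so we define its *learning time* as

$$T_k=\inf\{t:\ |\tilde f_t(k)|\ge1/4\}.$$

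Let $R\ge1$ and $0\le\eta\le1$. In this section we assume that $\|W^{(l)}(0)\|_F\le R$ for all $l$, and that one of the following holds.

- **(a)** The vector of all initial biases has norm at most $R$, and $\|\psi\|\le\eta$.
- **(b)** The biases are arbitrary, and $\|\psi-f_0\|\le\eta$.

### 2.2 The Speed Limit

The first lemma bounds the spectrum by the weights, and the second bounds the growth of the weights. The proofs are in Appendix A.

**Lemma 1.** *Fix all radii and all angles but one. For every integer $n\neq0$, the $n$-th Fourier coefficient of $f$ in the remaining angle has modulus at most $n^{-2}\prod_l\|W^{(l)}\|_F$.*

**Lemma 2.** *Let $N(t)=\max_l\max_{t'\le t}\|W^{(l)}(t')\|_F^2$. Under (a) or (b),*

$$N(t)\le2R^2+t\min\{3,\ \eta^2+4N(t)^p/k^2\}.$$

Together they give the lower bound.

**Theorem 1.** *Under (a) or (b), and for any widths, $|\tilde f_t(k)|\le(2R^2+3t)^p/k^2$ for all $t$. Moreover,*

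$$|\tilde f_t(k)|<\max\Big\{\frac{(2R)^{L+1}}{k^2},\frac{\eta^2}4\Big\}\quad\text{for all}\quad t<t_*:=\frac{k^2}{16\max\{(2R)^{L-1},(\eta k/2)^{2q}\}}.$$

*In particular, $T_k\ge t_*$ whenever $k\ge2(2R)^p$.*

**Discussion.** Fix $L$ and $R$. For a pure sinusoid the theorem gives $T_k\gtrsim k^2$, whereas integrating a rate $O(1/k)$ would only suggest $T_k\gtrsim k$. With one hidden layer, the bound remains $k^2$ for every admissible $\psi$. With more layers it begins to fall at $\eta\approx1/k$, and it reaches $k^{4/(L+1)}$ at $\eta=1$. The next section shows that training can follow this entire curve.

## 3 Lower Frequencies Can Speed Up Higher Ones

From now on $L\ge2$. The proofs for this section are in Appendix B.

### 3.1 Upper Layers as an Amplifier

Write $\bar x=(x,1)$, and let $v_i$ hold the weights and bias of the $i$-th neuron of the first layer. Give the other hidden layers width two. With $\mathbf e=(1,-1)^\top/\sqrt2$, set

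$$W^{(2)}=\mathbf e a^\top,\qquad W^{(l)}=u\,\mathbf e\mathbf e^\top\ \ (3\le l\le L),\qquad W^{(L+1)}=u\,\mathbf e^\top. \tag{1}$$

Take $b^{(l)}=(B,B)^\top$ for $2\le l\le L$, and $b^{(L+1)}=0$. When the upper neurons are all active,

$$f=Gg,\qquad G=u^{L-1},\qquad g=\sum_ia_i\,\sigma(v_i\cdot\bar x).$$

We call $G$ the *gain* and $M=\sum_ia_i^2$ the *mass*. With $\Phi(v)=\langle r,\sigma(v\cdot\bar x)\rangle$, consider the system

$$\dot a_i=G\,\Phi(v_i),\qquad \dot v_i=G\,a_i\nabla\Phi(v_i),\qquad \dot u=u^{L-2}\langle r,g\rangle, \tag{2}$$

started with $|a_i|=|v_i|$ and $u=\sqrt{1+M}$.

**Lemma 3.** *System (2) preserves these two relations and does not increase the loss. As long as $\mathbb E[r]=0$ and $\|f\|_\infty<B$, it describes a gradient flow of the full ReLU network.*

The first layer therefore runs on the clock $s=\int_0^tG\,dt$, which speeds up whenever the total mass grows.

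### 3.2 Superpositions of Sinusoids

**Theorem 2.** *Let $L\ge2$, $m\ge1$, $0\le\eta\le1$, and let $k\ge4$ be even. On the $m$-torus there are*

- *a sum $\psi$ of at most $m-1$ cosines, with equal amplitudes, frequencies below $k$, and $\|\psi\|_\infty\le\eta$, and*
- *a network of width at most $2mk$ satisfying (a) with $R=C\sqrt m$,*

*such that*

$$T_k\le Cm^C\log k\cdot\frac{k^2}{(1+\eta k)^{2(q-q^m)}}.$$

*Here $C$ depends only on $L$. For $\psi=0$ one can achieve $T_k\le8k^2$.*

**Discussion.** Take $m=\lceil\log\log k/\log(1/q)\rceil$, so that $q^m\le1/\log k$. Theorems 1 and 2 then agree within a factor $\log k\,(\log\log k)^{O(1)}$, uniformly in $\eta$. For a pure sinusoid they agree within a constant factor.

At $\eta=1$, even one extra cosine lowers the exponent from $2$ to $2-2q(1-q)$. For $L\ge4$, a fixed number of extra cosines makes $T_k$ sublinear in $k$. At such depths, a rate bound $O(1/k)$ cannot hold uniformly over time, width and bounded targets.

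The mechanism is a cascade. Fitting frequency $k_j$ at unit amplitude forces a gain of about $k_j^{2q}$. The next frequency then takes time about $k_{j+1}^2/k_j^{2q}$. Choosing $k_j\approx k^{1-q^j}$ makes each intermediate stage last about $k^{2-2q}=k^{4/(L+1)}$.

## 4 Not All of the Structure Is Needed

Theorem 2 uses a growing dimension and a first layer aligned with the target. We now remove each of these features separately. In both examples the upper layers have the form (1), with $B=k^{L+2}$.

**Theorem 3 (fixed dimension).** *Fix $L\ge2$ and $\varepsilon>0$. For every sufficiently large even $k$, there are a step function $\psi(z_1)$ on the $2$-torus with $\|\psi\|_\infty\le1$, and a network of width at most $3k$ satisfying (b) with $R=2$ and $\eta=1$, such that*

$$T_k\le k^{4/(L+1)+\varepsilon}.$$

**Theorem 4 (random first layer).** *Fix $L\ge2$ and $m\ge2$, and let $x$ be uniform on $S^{2m-1}$. Let $k$ be even and sufficiently large, let $k_j$ be the least even integer with $k_j\ge k^{1-q^j}$, and put*

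$$\psi=\sum_{j<m}(\log k)^{j-m}\cos(k_jz_j).$$

*Draw $v_1,\dots,v_n$ independently from $\mathcal N\big(0,I/((2m+1)n)\big)$. Take $a_i=\pm|v_i|$ with independent fair signs, and $u=\sqrt2$. With probability tending to one as $n\to\infty$,*

$$|\tilde f_{T}(k)|\ge\frac c{\log k}\qquad\text{at}\qquad T=k^{4/(L+1)+2q^m}(\log k)^C,$$

*where $c,C>0$ depend only on $L$ and $m$.*

The proofs are in Appendices C–E.

**Discussion.** The first layer in Theorem 4 is drawn without reference to the target. If we train the same network with $\psi=0$, Theorem 1 applies under (b) with $\eta=\|f_0\|$, which tends to zero in probability. The coefficient at frequency $k$ then stays $O(k^{-2})$ until a time of order $k^2$. The acceleration is therefore caused by the lower frequencies, although their amplitudes tend to zero as $k$ grows.

## 5 Related Work

Sharp frequency-dependent rates are known in the kernel regime (Basri et al., 2019; Cao et al., 2021; Bietti & Bach, 2021), and Wang & Gu (2026) give two-sided learning times for linear models. For nonlinear training, Luo et al. (2019) prove decay estimates whose constants depend on a bound for the trajectory. These results do not track how the growth of the weights changes the exponent.

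Our lower bound builds on three known ideas.

- ReLU does not increase the variation of the derivative, suitably measured (Huster et al., 2018; Neumayer et al., 2022). Lemma 1 is a periodic version of this fact. See also Giryes (2020) for $k^{-2}$ decay.
- Homogeneity ties the layer norms together (Du et al., 2018).
- Slow growth of the norm yields lower bounds on training time. Wojtowytsch & E (2020) used this for shallow networks.

The first inequality in Theorem 1 is a direct combination of these ideas. To our knowledge, the dependence on $\eta$ and the matching constructions are new.

Acceleration through extra layers is known for linear networks (Saxe et al., 2014; Arora et al., 2018). Closest in spirit are Bordelon et al. (2025), who find improved training exponents from feature learning in a solvable linear model. The staircase effect of Abbe et al. (2022) also has easy components helping hard ones, but it works by revealing relevant coordinates. In Theorem 2 the components depend on independent coordinates and share only the gain.

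The paired neurons in (1) resemble the "looks linear" initialization of Balduzzi et al. (2017). Appendix E uses the mean-field limit (Chizat & Bach, 2018), its symmetries (Hajjar & Chizat, 2023), and the growth of neurons near attracting directions (Maennel et al., 2018).

## 6 Conclusion

For gradient flow from initializations of bounded norm, spectral bias guarantees a delay with exponent $2$ for an isolated frequency. In the presence of other bounded components it guarantees only the exponent $4/(L+1)$. Neither exponent can be improved in general.

These results concern continuous time. They do not give a smaller optimal number of gradient steps, since a larger gain can require a smaller step size. The norm assumption also excludes wide He initializations. We do not know whether the exponent $4/(L+1)$ is attained on a single circle, or with all layers initialized at random.

## Appendix A. Proof of the Speed Limit

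Throughout the appendices, $\Delta=\frac12\|r_0\|^2-\frac12\|r_t\|^2$ denotes the decrease of the loss.

### A.1 Proof of Lemma 1

For a $2\pi$-periodic function $h$, set

$$Dh(z)=h(z+\delta)+h(z-\delta)-2h(z),\qquad V(h)=\mathbb E_z|Dh|.$$

This is a seminorm that vanishes on constants. Since $Dh$ has mean zero, $V(h)=2\,\mathbb E_z(Dh)_-$. Convexity of $\sigma$ gives $D(\sigma\circ h)\ge1_{\{h>0\}}Dh$, and hence $V(\sigma\circ h)\le V(h)$.

Consider the vector of values of $V$ over the neurons of a layer. At the input, its Euclidean norm is at most $4\sin^2(\delta/2)\le\delta^2$. By the triangle and Cauchy–Schwarz inequalities, layer $l$ multiplies this norm by at most $\|W^{(l)}\|_F$. The $n$-th coefficient $\hat f(n)$ therefore satisfies

$$4\sin^2(n\delta/2)\,|\hat f(n)|\le V(f)\le\delta^2\prod_l\|W^{(l)}\|_F.$$

Divide by $\delta^2$ and let $\delta\to0$. ∎

### A.2 Proof of Lemma 2

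Averaging Lemma 1 gives $|\tilde f_t(k)|\le N(t)^p/k^2$.

*Case (a).* Let $y^{(l)}$ be the preactivation of layer $l$, and let $d^{(l)}$ be the backpropagated derivative of $f$ with respect to it. Since $y\sigma'(y)=\sigma(y)$,

$$d^{(l)}\cdot y^{(l)}=d^{(l+1)}\cdot\big(y^{(l+1)}-b^{(l+1)}\big).$$

Telescoping gives $W^{(l)}\cdot\nabla_{W^{(l)}}f+\sum_{i\ge l}b^{(i)}\cdot\nabla_{b^{(i)}}f=f$. Hence

$$\frac d{dt}\Big(\|W^{(l)}\|_F^2+\sum_{i\ge l}|b^{(i)}|^2\Big)=2\langle f,\lambda-f\rangle\le\min\Big\{\frac{\|\lambda\|^2}2,\ \frac{\eta^2}2+2|\tilde f_t(k)|\Big\}.$$

The differentiated quantity starts at no more than $2R^2$, and $\|\lambda\|^2\le3$. Integration proves the claim.

*Case (b).* An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule therefore holds along $\theta(t)$ for any choice of $\sigma'(0)$, and $\Delta=\int_0^t|\dot\theta|^2$. By Cauchy–Schwarz, $N(t)\le2R^2+2t\Delta$.

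We have $2\Delta\le\|r_0\|^2\le3$. Also, with $h=f_t-f_0$,

$$\Delta=\langle h,\cos kz_m\rangle+\langle h,\psi-f_0\rangle-\tfrac12\|h\|^2\le\frac{2N(t)^p}{k^2}+\frac{\eta^2}2.\qquad∎$$

### A.3 Proof of Theorem 1

The first claim follows at once from the two lemmas. For the second, let $N_*=\max\{4R^2,(\eta k/2)^{2/p}\}$, so that $\eta^2\le4N_*^p/k^2$. If $N$ reaches $N_*$ at time $t$, Lemma 2 gives

$$N_*/2\le8tN_*^p/k^2,$$

which means $t\ge t_*$. Thus $|\tilde f_t(k)|<N_*^p/k^2$ for $t<t_*$. This bound is at most $1/4$ when $k\ge2(2R)^p$. ∎

## Appendix B. The Explicit Construction

A prime denotes $d/ds=G^{-1}d/dt$.

### B.1 Proof of Lemma 3

Since $v\cdot\nabla\Phi(v)=\Phi(v)$, each $a_i^2-|v_i|^2$ is constant. Both $u^2$ and $M$ have derivative $2\langle r,f\rangle$, so $u^2=1+M\ge1$ persists. Differentiating the loss gives

$$\dot\Delta=\sum_i\big(\dot a_i^2+|\dot v_i|^2\big)+(L-1)\dot u^2. \tag{3}$$

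For $2\le l\le L$, the preactivation is $u^{l-2}g\,\mathbf e+(B,B)^\top$, which is positive when $|f|<B$. The backpropagated derivative is $u^{L+1-l}\mathbf e$.

If $\mathbb E[r]=0$, the upper biases have zero gradient, and the constant vectors $(B,B)^\top$ contribute nothing to the weight gradients. Thus $\dot W^{(l)}=u^{L-2}\langle r,g\rangle\,\mathbf e\mathbf e^\top$ for $3\le l\le L$, and $\dot W^{(L+1)}=u^{L-2}\langle r,g\rangle\,\mathbf e^\top$. The $i$-th column of $\dot W^{(2)}$ is $G\Phi(v_i)\mathbf e$, and $\dot v_i=Ga_i\nabla\Phi(v_i)$. This is (2). ∎

In our examples, the upper neurons are strictly active. Each first-layer preactivation has a bounded density near zero, locally uniformly in the parameters. The gradient is therefore locally Lipschitz near the trajectory, and the flow is unique.

### B.2 Combs

Work on the torus, and let $n\ge2$ be even. A *comb* of frequency $n$ in the angle $z=z_j$ consists of the $2n$ neurons

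$$v_i\cdot\bar x=\alpha\sin(z-\pi i/n),\qquad a_i=(-1)^{i+1}\alpha,\qquad0\le i<2n,$$

where $\alpha>0$. Its mass is $M_j=2n\alpha^2$. The expansion

$$\sigma(\sin z)=\frac1\pi+\frac{\sin z}2-\frac2\pi\sum_{l\ge2\text{ even}}\frac{\cos lz}{l^2-1}$$

shows that it contributes $M_jh_n$ to $g$, where

$$h_n(z)=\frac2\pi\sum_{l\ge1\text{ odd}}\frac{\cos(lnz)}{l^2n^2-1}.$$

Put $\mu_n=1/(\pi(n^2-1))$. Using $l^2n^2-1\ge l^2(n^2-1)$, we find

$$\langle h_n,\cos nz\rangle=\mu_n,\qquad\|h_n\|^2=2\beta_n\mu_n^2,\qquad\|h_n\|_\infty\le2\|h_n\|,$$

with $1\le\beta_n\le\pi^4/96<1.02$.

Suppose the residual is $A\cos nz-GM_jh_n$ plus a function of the other angles that is orthogonal to affine functions. The second summand contributes nothing to $\nabla\Phi(v_i)$. The first contributes nothing in the other planes, by independence. It also contributes nothing to the bias or the tangential component, because

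$$\int_0^\pi\cos(lnz)\,dz=\int_0^\pi\cos(lnz)\cos z\,dz=0.$$

A shift by $\pi/n$ reverses the sign of the first summand, so all neurons of the comb grow at the same rate. The comb thus keeps its form, and

$$(\log M_j)'=2\langle r,h_n\rangle=2A\mu_n(1-y_j),\qquad y_j=\frac{2\beta_n\mu_nGM_j}A. \tag{4}$$

The bounds on $\beta_n$ and $\mu_n$ give

$$\frac{GM_j}{2An^2}\le y_j\le\frac{GM_j}{An^2}. \tag{5}$$

Now take the comb for $\cos kz_m$, with no other neuron depending on $z_m$. Then $\tilde f(k)=\mu_kGM_m$. Before time $T_k$ we have $y_m<0.51$, and hence

$$M_m<k^2,\qquad(\log M_m)'\ge\frac1{4k^2}. \tag{6}$$

### B.3 Proof of Theorem 2

We use a target $\sum_jA_j\cos(k_jz_j)$ with $A_m=1$ and $k_m=k$. Each cosine gets one comb, and the combs have equal initial masses summing to one. By B.2, this form is invariant and $\mathbb E[r]=0$.

The comb outputs are orthogonal and the loss does not increase, so

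$$\|f\|_\infty\le2\sqrt m\,\|f\|\le2\sqrt m\,(\|\lambda\|+\|r_0\|).$$

Lemma 3 therefore applies for all time with $B=C\sqrt m$. Assumption (a) holds after enlarging $C$.

*A pure sinusoid.* Here $M(0)=1$, and (6) gives $\dot M\ge M^p/(4k^2)$ before $T_k$. Thus $T_k\le4k^2/(p-1)\le8k^2$.

*Choice of frequencies.* Put $A=\eta/(4m)$ and $Q=(Ak)^2$. If $m=1$, or if $Q\le1$ so that $1+\eta k\le5m$, the choice $\psi=0$ suffices.

Otherwise, for $j<m$, let $A_j=A$ and let $k_j$ be the least even integer with $Ak_j^2\ge Q^{1-q^j}$. Set $Q_j=A_jk_j^2$ and $Q_0=1$. The $Q_j$ are nondecreasing, and for $j<m$,

$$k_j<k,\qquad Q^{1-q^j}\le Q_j\le4Q^{1-q^j}.$$

*Upper bounds on the masses.* Since $G\ge M_j^{p-1}$, (5) gives $y_j>1$ when $M_j=2Q_j^{1/p}$. By (4), $M_j\le2Q_j^{1/p}$ at all times.

*Lower bounds on the gain.* Let $\vartheta=\frac12(3m)^{1-p}$, and suppose that $\max_{i\ge j}M_i\le\vartheta Q_j^{1/p}$. Then $1+M\le3mQ_j^{1/p}$, so $y_i\le1/2$ for every $i\ge j$. All these masses are then increasing, and $(\log M_j)'\ge A_j/(4k_j^2)$.

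The maximum therefore reaches $\vartheta Q_j^{1/p}$ no later than

$$S_j=\frac{4k_j^2}{A_j}\log(mk^2),$$

and it never falls below that level again. Consequently $G\ge\vartheta^{p-1}Q_j^q$ for all $s\ge S_j$. This also holds for $j=0$, with $S_0=0$.

*The learning time.* By (6), the sinusoid is learned by $s=S_m$. The intervals $[S_{j-1},S_j]$ cover $[0,S_m]$, where reversed intervals count as empty. Since $dt=ds/G$,

$$T_k\le4\vartheta^{1-p}\log(mk^2)\sum_{j=1}^m\frac{k_j^2}{A_jQ_{j-1}^q}.$$

Each term with $j<m$ is at most $4Q^{1-q}/A^2=4k^2Q^{-q}$. The last term is at most $k^2Q^{-q+q^m}$. Finally, $1+\eta k\le5m\sqrt Q$, which gives the stated bound. ∎

## Appendix C. A General Cascade

The next lemma does not require solving the dynamics. Fix $L\ge2$ and $J\ge2$, and let $k$ be large. Constants are independent of $k$. Put

$$P=u^{L+1},\qquad A_j=(\log k)^{j-J},\qquad K_j\asymp k^{2(1-q^j)}\ \ (j<J),\qquad K_J=k^2.$$

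Note that $G=P^q$ and $M\le GM\le P$. The sums over neurons in (2) may be replaced by expectations.

**Lemma 4.** *Let $\lambda=\sum_{j\le J}A_j\psi_j$, with $\|\psi_j\|\le C$ and $\psi_J=\cos kz_m$. Consider a global solution of (2) with $M(0)\le1$ and $\|f_0\|\le1/k$. Suppose that for each $j$:*

1. *$|\langle f,\psi_j\rangle|\le CP/K_j$ at all times.*
2. *If $P\le cA_jK_j$ on $[0,s]$, then $M(s)\ge k^{-C}\exp(cA_js/K_j)$.*

*Then there are $c',C'>0$ such that, at time $T=k^{4/(L+1)+2q^J}(\log k)^{C'}$,*

$$s(T)\ge k^2\log^2k,\qquad|\tilde f_T(k)|\ge c'/\log k.$$

*Proof.* We have $\frac d{dt}\sqrt P=p\sqrt G\,\dot u$. By (3) and Cauchy–Schwarz,

$$P(s)\lesssim1+s\,\Delta(s). \tag{7}$$

Let $S_j=C_1K_j\log k/A_j$, with $C_1$ large. If $P\le cA_jK_j$ held throughout $[0,S_j]$, condition 2 would give $P(S_j)\ge k^3$, a contradiction. So $P$ exceeds that level by $S_j$. By (7) and the monotonicity of $\Delta$,

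$$\Delta(s)\gtrsim A_j^2/\log k\qquad\text{for all }s\ge S_j.$$

On the other hand, completing the square gives

$$\Delta=\langle f,\lambda\rangle-\tfrac12\|f\|^2+O(1/k)\le\tfrac12\Big\|\sum_{i<j}A_i\psi_i\Big\|^2+\sum_{i\ge j}A_i\langle f,\psi_i\rangle+O(1/k).$$

The first and last terms on the right are $O(A_j^2/\log^2k)$. Hence

$$\sum_{i\ge j}A_i\langle f,\psi_i\rangle\gtrsim A_j^2/\log k\qquad\text{for all }s\ge S_j. \tag{8}$$

The ratios $K_{i+1}/K_i$ grow as powers of $k$, so condition 1 bounds the left side by $O(A_jP/K_j)$. Thus $P\gtrsim A_jK_j/\log k$ for all $s\ge S_j$.

Set $K_0=1$ and integrate $dt=P^{-q}ds$. The clock reaches $k^2\log^2k\ge S_J$ within time

$$(\log k)^{O(1)}\sum_{j=1}^JK_jK_{j-1}^{-q}\le k^{2-2q+2q^J}(\log k)^{O(1)}.$$

The bound on $\tilde f_T(k)$ is (8) with $j=J$. ∎

For large $k$ we have $T\le k^2$. Since $\frac d{dt}u^2\le\|\lambda\|^2/2$, it follows that $\|f\|_\infty=O(P)=O(k^{L+1})$ up to time $T$. The bias $B=k^{L+2}$ thus keeps the upper layers strictly active.

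## Appendix D. Proof of Theorem 3

Choose $J\ge2$ with $2q^J<\varepsilon$. Let $\chi(\tau)$ equal $1$ for $|\tau|\le1$, equal $-4$ for $1<|\tau|\le3/2$, and vanish elsewhere.

For $j<J$, put $\omega_j=K_j^{-1/3}$. Let $\psi_j$ be a sum of $n_j\asymp1/\omega_j$ bumps $\pm\chi((z_1-\phi)/\omega_j)$, half of each sign, arranged so that $\psi_j$ has period $\pi$. Taking $n_j\omega_j$ small enough in terms of $J$, we can make the supports of all bumps at all scales disjoint. Set $\psi=\sum_{j<J}A_j\psi_j$.

Give each bump one neuron, with

$$v\cdot\bar x=\varrho\,(\cos(z_1-\phi)-\cos\alpha),\qquad a=\pm|v|,\qquad\alpha(0)=\omega_j,$$

where $\varrho>0$ and the sign is that of the bump. Add a comb of frequency $k$ in $z_2$. Each of the $J$ groups starts with mass $k^{-2}$, shared equally among its neurons. For large $k$, the width is at most $3k$, $\|f_0\|\le1/k$, and (b) holds.

*Invariance.* Let $F(z_1)$ be the part of $f$ coming from the bump neurons. Suppose that each neuron has $0<\alpha\le3\omega_j/2$, and that neurons at the same scale share $\varrho$ and $\alpha$.

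Then $\psi-F$ has mean zero and period $\pi$, so it is orthogonal to affine functions. So is the residual in $z_2$. Hence $\mathbb E[r]=0$, and the two planes interact only through $G$. On each active arc, $\psi-F$ is even about the centre, so the centre does not move.

For a positive bump centred at zero, (2) gives

$$\alpha'\sin\alpha=\frac{|v|}{2\pi\varrho}\int_{-\alpha}^\alpha(\psi-F)(1+\cos\alpha\cos z)\,dz, \tag{9}$$

$$(\log a)'=\frac\varrho{2\pi|v|}\int_{-\alpha}^\alpha(\psi-F)(\cos z-\cos\alpha)\,dz. \tag{10}$$

Up to sign and translation, every neuron at that scale obeys the same equations. On the arc, $a^2\le M/n_j$ gives

$$0\le F\le Ga^2\alpha^2/2\le CP/K_j. \tag{11}$$

At $\alpha=3\omega_j/2$ the integral in (9) is negative, because $\int\chi<0$ and the weight is $2-o(1)$. When $\alpha\le\omega_j$ and $P\alpha^2<A_j$, it is positive. Since $P$ is bounded on bounded time intervals, $\alpha$ stays in $(0,3\omega_j/2)$. The assumed form therefore persists for all time.

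*The conditions of Lemma 4.* For $j=J$, they follow from (4), (5) and $\tilde f(k)=\mu_kGM_m$. For $j<J$, condition 1 follows from (11).

For condition 2, suppose that $P\le cA_jK_j$ with $c$ small. Then $F\le A_j/10$ on the arc, so $\alpha'>0$ at $\alpha=\omega_j$. Hence $\gamma=\alpha/\omega_j$ stays in $[1,3/2]$. The integral in (10) is at least $A_j\omega_j^3\,(I(\gamma)-o(1))$, where

$$I(\gamma)=\int_0^\gamma(\chi(\tau)-0.1)(\gamma^2-\tau^2)\,d\tau.$$

Since $dI/d\gamma=2\gamma(5-4.1\gamma)$, the minimum on $[1,3/2]$ is at an endpoint. There $I(1)=0.6$ and $I(3/2)>1/3$. As $\varrho/|v|\ge1/\sqrt2$, we obtain $(\log a)'\gtrsim A_j/K_j$, which is condition 2.

Lemma 4 now gives $s(T)\ge k^2\log^2k$. By (6), the sinusoid is learned by $s=16k^2\log k$. Thus $T_k\le T\le k^{4/(L+1)+\varepsilon}$ for large $k$. ∎

## Appendix E. Proof of Theorem 4

### E.1 Passing to Infinite Width

Multiply each $v_i$, and its outgoing column $o_i\in\mathbb R^2$ of $W^{(2)}$, by $\sqrt n$. Regard $(o,v)$ as a random vector with the empirical law, and write $\mathbf E$ for its expectation. Let $\zeta$ collect the other parameters. While the upper layers are active,

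$$f=\Lambda(\zeta)\cdot\mathbf E[o\,\sigma(v\cdot\bar x)]+\Lambda_0(\zeta)$$

for polynomials $\Lambda$ and $\Lambda_0$, and the flow is

$$\dot o=\Lambda\,\Phi(v),\qquad\dot v=(\Lambda\cdot o)\nabla\Phi(v),\qquad\dot\zeta=\langle r,\nabla_\zeta f\rangle. \tag{12}$$

These equations make sense for any square-integrable $(o,v)$.

On $S^{2m-1}$ with $m\ge2$, every unit vector $v$ satisfies $\Pr(|v\cdot\bar x|\le\tau)\le C\tau$. Consequently

$$|\nabla\Phi(v)-\nabla\Phi(w)|\le C\|r\|_\infty\frac{|v-w|}{\max(|v|,|w|)}. \tag{13}$$

In the equation for $v$, replace $o$ by its projection onto the ball of radius $|v|$. By (13), the right side of (12) becomes Lipschitz on bounded subsets of $L^2\times\mathbb R^{\dim\zeta}$. Grönwall's inequality, applied to $|o|^2-|v|^2$, shows that $|o|=|v|$ persists. The replacement therefore has no effect.

It follows that solutions are unique. On compact intervals of existence, they depend continuously on the initial law in the $2$-Wasserstein distance. The same holds for (2), whose solutions are global because $u^2=1+M$ grows at most linearly.

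Run (2) from the limiting law, in which $v$ is Gaussian and $a=\pm|v|$. Then $f_0=0$ and $M(0)=1$. Write $k_m=k$. By uniqueness, $f$ inherits three symmetries of $\lambda$:

- It is even in each $z_j$.
- It has period $2\pi/k_j$ in each $z_j$.
- It changes sign when every $z_j$ is shifted by $\pi/k_j$ simultaneously.

For fixed radii, $r$ therefore contains only modes $(l_1k_1,\dots,l_mk_m)$ with $\sum_il_i$ odd. All $k_i\ge4$ for large $k$, so $r$ is orthogonal to affine functions. By the computation in Lemma 3, this solution also solves (12).

As $n\to\infty$, the empirical initial law converges in probability to the limiting law. The output and the upper preactivations then converge uniformly on $[0,T]\times S^{2m-1}$. In particular, the upper layers remain active with probability tending to one.

It remains to check Lemma 4 for the limit, with $J=m$, $\psi_j=\cos k_jz_j$ and $K_j=k_j^2$. Condition 1 follows by applying Lemma 1 to each neuron.

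### E.2 Neurons That Ignore the Other Frequencies

Fix $j$, and assume that $P\le A_jk_j^2/7$ on $[0,s]$. Let $Y=\rho_j\sin z_j$, and let $v_\circ$ be the unit vector with $v_\circ\cdot\bar x=Y$. Put $\delta=k^{-6}$. We show that neurons with $a<0$ stay in the cone

$$v=\alpha(v_\circ+y),\qquad\alpha>0,\quad y\perp v_\circ,\quad|y|\le\delta, \tag{14}$$

and grow exponentially there.

Let $\Pi$ denote averaging over $z_j$, and decompose

$$r=A_j\cos k_jz_j-(f-\Pi f)+\Pi r. \tag{15}$$

By periodicity and Lemma 1, the moduli of the nonconstant Fourier coefficients of $f$ in $z_j$ sum to at most

$$\frac{\pi^2}3\cdot\frac P{k_j^2}\le\frac{A_j}2. \tag{16}$$

Every mode of $\Pi r$ has frequency at least four in some other angle. Also, $\|r\|_\infty=O(k^2)$, and $f$ is $k^2$-Lipschitz.

*Growth.* The last term of (15) is orthogonal to $\sigma(Y)$. The coefficients of $\sigma(Y)$ at nonzero multiples of $k_j$ have modulus at most $\rho_j\mu_{k_j}$, and those at $\pm k_j$ equal $-\rho_j\mu_{k_j}$. By (16),

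$$-v_\circ\cdot\nabla\Phi(v_\circ)=-\Phi(v_\circ)\ge\tfrac12A_j\mu_{k_j}\mathbb E\rho_j.$$

By (13), moving within the cone changes $\nabla\Phi$ by $O(k^{-4})$. Since $v'=-|v|\nabla\Phi(v)$, we get

$$\alpha'\gtrsim A_j\alpha/k_j^2\qquad\text{throughout the cone.} \tag{17}$$

*Confinement.* Let $|y|=\delta$, and put $\ell(x)=y\cdot\bar x$. Both $r$ and $\ell$ are invariant under $Y\mapsto-Y$, and $\mathbb E[r\ell]=0$. Symmetrizing gives

$$y\cdot\nabla\Phi(v_\circ+y)=\mathbb E\big[r\ell\,1_{\{Y+\ell>0\}}\big]=\tfrac12\mathbb E\big[r\,|\ell|\,1_{\{|Y|<|\ell|\}}\big]. \tag{18}$$

Write $x=(\sqrt{1-Y^2}\,\xi,\,Y)$, where $\xi$ is uniform on the equator $\{Y=0\}$ and independent of $Y$. Only $|Y|\le\sqrt2\,\delta$ contributes to (18). In that range:

- The density of $Y$ is $c_m+O(\delta^2)$, with $c_m>0$.
- We have $\ell(x)=\ell(\xi)+O(\delta^3)$ and $f(x)=f(\xi)+O(k^2\delta)$.
- The angles other than $z_j$ are the same at $x$ and at $\xi$.
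- We have $|\cos k_jz_j-1|\le\min\{2,Ck\delta/|\xi_j|\}$, where $\xi_j$ is the remaining coordinate of plane $j$. This bound has mean $O(\sqrt{k\delta})$, because $\xi_j$ has bounded density.

Therefore (18) equals

$$c_m\,\mathbb E\big[r(\xi)\ell(\xi)^2\big]+O\big(\delta^2(k^2\delta+\sqrt{k\delta})\big).$$

The term $\Pi r$ contributes nothing to this expectation, since $\ell^2$ has degree at most two in each of the other angles. On the equator, $\cos k_jz_j=1$ almost surely. By (15) and (16), the expectation is at least

$$\tfrac12A_j\,\mathbb E\,\ell(\xi)^2\ge\frac{A_j\delta^2}{4m}.$$

This dominates the error, so (18) is positive for large $k$. On the boundary of (14), the component of $v$ orthogonal to $v_\circ$ thus shrinks while $\alpha$ grows. The cone is invariant.

*Conclusion.* With probability at least a constant times $\delta^{2m}$, a neuron starts in the cone with $a<0$ and $\alpha\ge1$. By (17),

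$$M(s)\gtrsim k^{-12m}\exp(cA_js/k_j^2).$$

This is condition 2. Lemma 4 and the convergence in E.1 prove the theorem. ∎
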